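# The Cost of Cavity History in the Independent Cascade Model: conditionally tight bounds at high precision and an AM-complete limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic message passing (DMP) gives deterministic upper bounds on activation probabilities in the Independent Cascade model. Požar and Krész recently extended it to a monotone hierarchy whose order-$h$ messages remember the last $h$ vertices of a propagation path. Their second-order method pays for every directed triangle. They left open the cost of higher orders and whether the retained history can be represented more compactly.

We study these questions on directed networks with $m$ edges. For fixed $h\ge2$, an order-$h$ marginal can be evaluated in time $\tilde O(m^{(h+1)/2})$, up to factors polynomial in the horizon and the number of bits of precision. We prove that this exponent cannot be lowered unless the satisfying assignments of general Boolean formulas can be counted exponentially faster than by enumeration. Under that hypothesis, the triangle term at order two is essentially optimal. High precision is necessary for this conclusion: at fixed order, horizon and relative error, we give a deterministic algorithm that uses nearly linearly many arithmetic operations.

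We also show that deciding whether the limit of the hierarchy is close to zero or close to one is complete for promise Arthur–Merlin problems. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the limit is therefore harder to approximate than the probability it bounds.

## Abbreviations

| Abbr. | Meaning | Abbr. | Meaning |
|---|---|---|---|
| IC | Independent Cascade | DMP | Dynamic Message Passing |
| CNF | Conjunctive Normal Form | DNF | Disjunctive Normal Form |
| SETH | Strong Exponential Time Hypothesis | prAM | Promise Arthur–Merlin |

## 1 Introduction

The Independent Cascade (IC) model is a standard description of spreading on networks and underlies much of the work on influence maximization [2]. Its activation probabilities are #P-hard to compute [3], so they are usually sampled or replaced by analytical estimates. Dynamic message passing (DMP) [4] is one such estimate. It takes linear time per iteration and returns an upper bound.

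Požar and Krész [1] refine DMP by excluding the $h$ most recent vertices of a propagation branch from each update. They prove that the resulting upper bounds are nonincreasing in $h$. Order two has the lowest median error in their benchmark. It uses $O(T(m+\tau))$ operations, where $T$ is the horizon, $m$ the number of edges and $\tau$ the number of directed triangle-closing states. For unlimited history they give an exponential-time recursion. They propose two directions for further work: counting the nonredundant states at higher orders, and finding more compact representations of them.

There is reason to expect that such representations exist. The spectrum of the linearized second-order recursion can be obtained from a matrix of dimension $O(m)$ [6]. Triangles can be counted by matrix multiplication without listing them. Reachability by walks with memory $h$ is fixed-parameter tractable in $h$ [7]. We show that, under a hypothesis on Boolean formulas, high-precision evaluation of the nonlinear recursion admits no comparable saving.

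Our results concern directed networks and are as follows.

- **Fixed order.** For every fixed $h\ge2$, an order-$h$ marginal can be computed to $b$ bits in time $\tilde O(m^{(h+1)/2})(Tb)^{O(1)}$. Our main theorem shows that a smaller exponent would give an exponential speedup for counting the satisfying assignments of arbitrary Boolean formulas. So would replacing $\tau$ by $\tau^{1-\varepsilon}$ at order two.
- **Moderate precision.** For fixed $h$, an upper bound within a factor $1+\varepsilon$ of the order-$h$ value can be computed deterministically with $m(T\log n/\varepsilon)^{O(h)}$ arithmetic operations, where $n$ is the number of nodes.
- **Unlimited order.** For every fixed $0<\varepsilon<1/2$, distinguishing a limiting value of at least $1-\varepsilon$ from one of at most $\varepsilon$ is prAM-complete, and hence NP-hard.

We know of no earlier computational lower bound for this hierarchy.

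Section 2 defines the evaluation problem and the hypothesis. Section 3 treats fixed order and Section 4 treats the limit. Sections 5 and 6 give the discussion and conclusion. Appendices A–D contain the proofs, and Appendix E compares the results with earlier work and credits the techniques used.

## 2 Problem Formulation

### 2.1 The Higher-Order Recursion

Let $G=(V,E)$ be a simple directed graph with $n$ nodes, $m$ edges and no isolated nodes. Write $N(u)$ for the in-neighborhood of $u$. Independently, each node $u$ is a seed with probability $p_u$, and each edge $(v,u)$ is live with probability $p_{vu}$. The true marginal $p_u(T)$ is the probability that a live path of length at most $T$ leads from a seed to $u$.

Throughout, $k=h+1$. A *state* is a sequence $(x_1,\dots,x_j)$ of $j\le k$ distinct nodes with $x_{i+1}\in N(x_i)$. Its last node is the current node, and the others form the cavity history. Let $q_t(x_1,\dots,x_j)$ be one minus the corresponding message of [1]. Then $q_0(x_1,\dots,x_j)=1-p_{x_j}$ and

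$$
q_t(x_1,\dots,x_j)=(1-p_{x_j})\prod_{y\in N(x_j)\setminus\{x_1,\dots,x_{j-1}\}}
\Big[1-p_{yx_j}+p_{yx_j}\,q_{t-1}\langle x_1,\dots,x_j,y\rangle\Big],
\tag{1}
$$

where $\langle\cdot\rangle$ retains at most the last $k$ entries. The order-$h$ marginal is $\hat p^{(h)}_u(T)=1-q_T(u)$. Theorem 1 of [1] states that

$$
p_u(T)\le \hat p^{(h+1)}_u(T)\le \hat p^{(h)}_u(T).
\tag{2}
$$

We denote by $\mathrm{EVAL}_h$ the following problem. The input consists of integers $T,b\ge1$, a node $u$, and an instance whose probabilities are multiples of $2^{-b}$. The output is $\hat p^{(h)}_u(T)$ to within $2^{-b}$. The notation $\tilde O$ hides powers of $\log n$, and implied constants may depend on $h$.

### 2.2 Tree Representation

Call a sequence $(x_0,\dots,x_\ell)$ *admissible* if $x_{i+1}\in N(x_i)$ for all $i<\ell$, and $x_i\ne x_j$ whenever $0<|i-j|\le h+1$. The admissible sequences with $x_0=u$ and $\ell\le T$ form a rooted tree under extension.

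Open each tree edge independently with the probability of the corresponding edge of $G$. Independently mark each tree node with the seed probability of its last entry. Disjoint subtrees are independent, so induction on $T$ in (1) gives

$$
\hat p^{(h)}_u(T)=\Pr[\text{an open path joins the root to a marked node}].
\tag{3}
$$

For $h,T\ge n-1$, this is the tree of all simple paths that lead backward from $u$. We write $\hat p^{(\infty)}_u$ for the resulting value. It is the limit of the hierarchy and equals the value of the full cavity recursion in [1, Section 3.1].

### 2.3 The Complexity Hypothesis

A Boolean formula is a tree of AND, OR and NOT gates. Its size is the number of its nodes.

**Formula Counting Hypothesis.** *There is no $\gamma>0$ for which a bounded-error randomized algorithm counts the satisfying assignments of every Boolean formula of size $s$ on $\nu$ variables in time $2^{(1-\gamma)\nu}(s+\nu)^{O(1)}$.*

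This is a counting version of the hypotheses for expressive circuit classes studied by Abboud et al. [8]. We do not assume SETH, since recent preprints give subexponential algorithms for CNF formulas of bounded clause width (see [9, 10]). The bound quoted in [10] becomes $2^{O(s/\sqrt{\log s})}$ for a general formula encoded as a 3-CNF. This gives no improvement over enumeration once $s\ge\nu\log\nu$. The hypothesis above concerns formulas of every size and depth, and to our knowledge it remains open.

## 3 The Cost of a Fixed Order

### 3.1 Nonredundant States

A state $(x_1,\dots,x_k)$ is *closing* if $x_1\in N(x_k)$. Closing states are the directed $k$-cycles with a chosen starting node. Among states of full length, only these need to be stored. This extends the triangle-selective implementation of [1] to all orders.

**Theorem 1 (Upper bound).** *Fix $h\ge2$. All order-$h$ marginals can be computed with $\tilde O(Tm^{(h+1)/2})$ arithmetic operations, and $\mathrm{EVAL}_h$ can be solved in time $\tilde O(m^{(h+1)/2})(Tb)^{O(1)}$.*

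The proof is given in Appendix A.

### 3.2 A Matching Lower Bound

Our main result is an unconditional reduction.

**Theorem 2 (Order-$h$ DMP counts satisfying assignments).** *Fix $h\ge2$. The number of satisfying assignments of a Boolean formula of size $s$ on $\nu$ variables can be computed deterministically from $O(\nu)$ calls to $\mathrm{EVAL}_h$. Each call has a single deterministic seed and satisfies*

$$
n\le 2^{\nu/(h+1)}(s+\nu)^{O(1)},\qquad T,b\le(s+\nu)^{O(1)}.
$$

*The remaining work takes time $2^{2\nu/(h+1)}(s+\nu)^{O(1)}$.*

**Corollary 3 (Conditional optimality).** *Assume the Formula Counting Hypothesis, and fix $h\ge2$ and $\varepsilon>0$. No bounded-error algorithm solves $\mathrm{EVAL}_h$ in time*

$$
n^{h+1-\varepsilon}(Tb)^{O(1)}\qquad\text{or}\qquad m^{(h+1)/2-\varepsilon}(Tb)^{O(1)}.
$$

*No such algorithm solves $\mathrm{EVAL}_2$ in time $(m+\tau^{1-\varepsilon})(Tb)^{O(1)}$.*

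The construction has $k$ layers arranged in a cycle, with all edges present from each layer to the preceding one. A node in layer $i$ represents an assignment to the $i$th block of variables, so a closing state represents a complete assignment.

The difficulty is that the recursion never completes a $k$-cycle. It replaces the oldest node of a state by every *other* node of the same layer, and so appears to mix all assignments together. We overcome this by making $P$ copies of each node, where $P$ is prime, and treating the messages as truncated power series modulo $P$. The product over a whole layer then equals one. The product over all but the excluded node is therefore the inverse of the excluded factor.

In this algebra, each assignment drives its own continued fraction. We program that continued fraction to evaluate the formula, and recover the sum over all assignments from the digits of one real marginal. Appendix B gives the proof.

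### 3.3 Moderate Precision

The dependence on $m$ changes when the running time may be polynomial in the inverse error.

**Theorem 4 (Compressed histories).** *Fix $h\ge2$, and let $T\ge1$ and $0<\varepsilon\le1$. A deterministic algorithm using $m(T\log n/\varepsilon)^{O(h)}$ arithmetic operations computes numbers $U_u$ such that*

$$
\hat p^{(h)}_u(T)\le U_u\le(1+\varepsilon)\,\hat p^{(h)}_u(T)\qquad\text{for all }u\in V.
$$

By (2), each $U_u$ is still an upper bound on the true marginal. The algorithm stores short hashes of the history vertices. It is described in Appendix C.

## 4 The Limit of the Hierarchy

With unlimited history, hardness no longer requires high precision.

Recall that a promise problem lies in prAM if it has a polynomial-time predicate of the input, a random string $r$ and a witness, both of polynomial length, with two properties. On yes-instances, every $r$ has a witness. On no-instances, at most a third of the strings $r$ have one. Repetition reduces this fraction to any positive constant, and allowing two-sided bounded error gives the same class [11, 12].

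**Theorem 5 (The limit is prAM-complete).** *Fix $0<\varepsilon<1/2$. Given a directed IC instance with dyadic probabilities written in binary and a node $u$, it is prAM-complete to distinguish*

$$
\hat p^{(\infty)}_u\ge1-\varepsilon\qquad\text{from}\qquad\hat p^{(\infty)}_u\le\varepsilon.
$$

*Hardness holds under polynomial-time many-one reductions, even with a single deterministic seed and a true final activation probability of $u$ of at most $\varepsilon$.*

The proof is given in Appendix D. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm estimates the limit within any fixed additive error below $1/2$. Error $1/2$ is attained by always answering $1/2$. The true marginal, in contrast, can be estimated additively by simulation. Its final value can also be estimated with small relative error in randomized polynomial time, by the two-terminal reliability algorithm of Feng, Fu and Guo [13].

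## 5 Discussion

### 5.1 Sources of Computational Cost

The cycles in the instances of Theorem 2 are trivial to find and count, and the formula is encoded entirely in the edge probabilities. The lower bound thus concerns the message updates themselves. When the formula has size polynomial in $\nu$, both $T$ and $b$ are polylogarithmic in $n$.

Požar and Krész distinguish two obstacles to exact inference: feedback, and dependence between incoming branches. The limit of their hierarchy removes all feedback while ignoring dependence. Theorem 5 shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this quantity is harder to approximate than the one that accounts for both. By (2), every order also errs by at least $1-2\varepsilon$ on the constructed yes-instances when $T\ge n-1$.

### 5.2 Limitations and Future Work

The lower bounds are worst-case statements about directed networks with nonuniform probabilities. Corollary 3 is conditional, and it does not apply at a fixed machine precision. Theorem 4 is asymptotic, and we make no claim about its practical speed.

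Two questions remain open. The first is whether Corollary 3 holds for undirected networks with symmetric probabilities. The second is whether relative error $\varepsilon$ can be achieved with $f(h)(mT/\varepsilon)^{C}$ operations, for some function $f$ and an absolute constant $C$.

## 6 Conclusion

Under the Formula Counting Hypothesis, high-precision evaluation of order-$h$ DMP on directed networks has exponent exactly $(h+1)/2$ in the number of edges, for every fixed $h\ge2$. Each further vertex of history then costs a factor of about $\sqrt m$ in the worst case, and the dependence on $\tau$ in the algorithm of Požar and Krész is optimal up to subpolynomial factors. Accepting a small relative error removes this cost at fixed order and horizon. With unlimited history, even a coarse estimate is NP-hard.

## Appendix A: Proof of Theorem 1

If $(x_1,\dots,x_k)$ is not closing, then (1) gives

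$$
q_t(x_1,\dots,x_k)=q_t(x_2,\dots,x_k),
\tag{4}
$$

because the two products have the same factors. We therefore store only the closing states and the states with at most $h$ nodes.

**Listing the states.** A state with $j\le h$ nodes is determined by $\lfloor j/2\rfloor$ edges and at most one further node. Since $n\le2m$, there are $O(m^{k/2})$ candidates.

For even $k$, a closing state is determined by $k/2$ edges. For odd $k$, call a node heavy if its in-degree exceeds $\sqrt m$. There are at most $\sqrt m$ heavy nodes. A $k$-cycle either consists of heavy nodes or contains a light node together with one of its in-neighbors. In both cases it is determined by $(k-1)/2$ edges and one further node, for which there are $O(\sqrt m)$ choices. All stored states can thus be listed in time $\tilde O(m^{k/2})$.

**Updating the states.** States with fewer than $h$ nodes are updated directly. Each factor corresponds to a different stored state with one more node.

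For each state $(x_2,\dots,x_h)$, place its factors in a balanced product tree. By (4), the factors for $w=(x_1,\dots,x_h)$ are obtained from these by two changes:

- delete the factor for $y=x_1$, if it is present;
- replace the factor for each $y$ such that $(w,y)$ is closing.

The factors for a closing state $(x_0,w)$ are obtained from those for $w$ by deleting the factor for $y=x_0$. Each change can be made and undone with $O(\log n)$ multiplications, and each stored state accounts for $O(1)$ changes. An iteration therefore takes $\tilde O(m^{k/2})$ operations.

Each product has at most $n$ factors in $[0,1]$, so an iteration amplifies absolute errors by a factor $O(n)$. Working with $O(b+T\log n)$ bits gives the required precision. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 3

Add unused variables so that $k$ divides $\nu$. This multiplies the count by a known factor. Write an assignment as $a=(a_1,\dots,a_k)\in\Omega^k$, where $\Omega=\{0,1\}^{\nu/k}$.

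A formula of size $s$ can be converted in polynomial time into an equivalent formula of depth $O(\log s)$ [14]. We may therefore work with a formula $\Phi$ of binary NAND gates whose leaves are variables or constants. It has depth $\Delta=O(\log s)$ and $w\le2^\Delta$ leaves.

Put $d=w+k$, and fix a prime $P>\max(d,4^k)$. We compute $\#\Phi=\sum_a\Phi(a)$ modulo $P$ with one call. We use the ring

$$
R=\mathbb F_P[z]/(z^{d+1}).
$$

Every $f\in1+zR$ is invertible. Since $(1+zv)^P=1+z^Pv^P$ and $P>d$,

$$
f^P=1\qquad\text{for all }f\in1+zR.
\tag{5}
$$

### B.1 Formulas as Matrix Products

Let $\Gamma=\{g\in\mathrm{SL}_2(R):g\equiv I\pmod z\}$, and define

$$
E_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
E_+=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
E_-=\begin{pmatrix}0&0\\1&0\end{pmatrix}.
$$

Let $\mathcal X$ be the set of $\mathbb F_P$-multiples of these three matrices. We have $[E_0,E_\pm]=\pm2E_\pm$ and $[E_+,E_-]=E_0$, where $[X,Y]=XY-YX$. Hence each member of $\mathcal X$ is a bracket of two members of $\mathcal X$.

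For $j\ge1$ and $c\in\mathbb F_P$, put

$$
G_j(cE_\pm)=I+cz^jE_\pm,\qquad
G_j(cE_0)=\operatorname{diag}\big(1+cz^j,(1+cz^j)^{-1}\big).
$$

Then $G_j(X)\in\Gamma$ and $G_j(X)\equiv I+z^jX\pmod{z^{j+1}}$.

An *instruction* consists of an index $i$ and a map $g:\Omega\to\Gamma$. Its value on the assignment $a$ is $g(a_i)$. A *word* is a sequence of instructions. Its value is the product of their values, with later instructions on the left. Reversing a word and inverting its instructions inverts its value.

**Lemma 6.** *Let $\Psi$ be a subformula of $\Phi$ with depth $\delta$ and $e$ leaves, and let $X\in\mathcal X$. There is a word of length at most $5^\delta$ whose value on every $a$ is congruent to $I+z^e\Psi(a)X$ modulo $z^{e+1}$.*

*Proof.* A leaf depends on at most one block, so the single instruction $G_1(\Psi(a)X)$ suffices.

Otherwise $\Psi=1-\Psi_1\Psi_2$. Choose $X_1,X_2\in\mathcal X$ with $[X_1,X_2]=-X$. Let $g_1,g_2$ be the values of the words for $(\Psi_1,X_1)$ and $(\Psi_2,X_2)$. The leaf counts of $\Psi_1$ and $\Psi_2$ add up to $e$, so

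$$
g_1g_2g_1^{-1}g_2^{-1}
=I+[g_1-I,\,g_2-I]\,g_1^{-1}g_2^{-1}
\equiv I-z^e\Psi_1\Psi_2X\pmod{z^{e+1}}.
$$

Multiplying by the constant instruction $G_e(X)$ gives the required value. The length is at most $4\cdot5^{\delta-1}+1\le5^\delta$. ∎

The recursion will only give us control over diagonal matrices, separated by the fixed matrix

$$
M=\begin{pmatrix}1&1\\2&0\end{pmatrix}.
$$

The next lemma shows that this is enough. Write $C_t(Y)=M^{-t}YM^t$.

**Lemma 7.** *For every $t\ge0$ and $g\in\Gamma$, there are diagonal matrices $D^{(0)},D^{(1)},D^{(2)}\in\Gamma$ with*

$$
C_{t+2k}(D^{(2)})\,C_{t+k}(D^{(1)})\,C_t(D^{(0)})=g.
$$

*They can be found in time polynomial in $t$, $d$ and $P$.*

*Proof.* The matrix $M$ has eigenvectors $(1,1)^{\mathsf T}$ and $(1,-2)^{\mathsf T}$, with eigenvalues $2$ and $-1$. In this basis,

$$
C_t(E_0)=\frac13\begin{pmatrix}1&4(-2)^{-t}\\2(-2)^t&-1\end{pmatrix}.
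$$

The elements $1,(-2)^k,(-2)^{-k}$ of $\mathbb F_P$ are distinct because $P>4^k$. By the Vandermonde determinant, the matrices $C_{t+ik}(E_0)$ for $i=0,1,2$ form a basis of the traceless $2\times2$ matrices over $\mathbb F_P$.

Start with all $D^{(i)}=I$. Suppose that the current product $F$ satisfies $F\equiv g\pmod{z^j}$, where $1\le j\le d$. Then $gF^{-1}\equiv I+z^jY\pmod{z^{j+1}}$ for a matrix $Y$ over $\mathbb F_P$. This matrix is traceless because $\det(gF^{-1})=1$.

Write $Y=\sum_ic_iC_{t+ik}(E_0)$, and multiply $D^{(i)}$ by $G_j(c_iE_0)$. All three factors of $F$ are congruent to $I$ modulo $z$, so $F$ changes by $z^jY$ modulo $z^{j+1}$. It now agrees with $g$ modulo $z^{j+1}$. After $d$ steps the two are equal. ∎

### B.2 The Network

Apply Lemma 6 to $\Phi$ and $X=E_0$. Let $L$ be $3k$ times the length of the resulting word, and set $T=L+k+1$. The network has three parts.

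1. **Layers.** For $1\le i\le k$, let $V_i=\{i\}\times\Omega\times\{0,\dots,P-1\}$. We call the second coordinate of a node its *label* and the third its *copy number*. Every node of $V_{i+1}$ has an edge of probability $1/2$ to every node of $V_i$, with indices taken modulo $k$.
2. **Target.** Every node of $V_1$ has an edge of probability $1/2$ to the target $u$.
3. **Clock.** The edges of a path $o_0\to o_1\to\dots\to o_{T-1}$ have probability one, and $o_0$ is the only seed. For each layer node $v$ and $1\le t\le T$, there is an edge $o_{t-1}\to v$ of probability $\pi_{v,t}$.

In any state that ends at $o_j$, the value $q_t$ is zero if $j\le t$ and one otherwise. The clock therefore contributes the factor

$$
\sigma_v(t)=\prod_{j\le t}(1-\pi_{v,j})
$$

to $q_t$ in every state that ends at a layer node $v$.

For now, let each $\pi_{v,t}$ be a polynomial in $z$ of degree at most $d$, with zero constant term and coefficients in $\{0,\dots,P-1\}$. For states ending at a layer node or at $u$, the values $q_t$ are then polynomials over $\mathbb Z[1/2]$ with constant term one. Put $Z(z)=q_T(u)$.

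In Sections B.3 and B.4 we work with the images of these polynomials in $R$. There we may prescribe the values $\sigma_v(t)\in1+zR$ arbitrarily for $t\ge1$. It suffices to let $\pi_{v,t}$ represent $1-\sigma_v(t)/\sigma_v(t-1)$, where $\sigma_v(0)=1$.

### B.3 One Continued Fraction for Each Assignment

In the expansion of $q_T(u)$, the layer nodes evaluated at time $t$ lie in $V_{i(t)}$, where $i(t)\equiv T-t\pmod k$. For $t\le L+1$, the corresponding states have $k$ nodes. Each is the cyclic rotation of some $x\in V_1\times\dots\times V_k$ that ends in layer $i(t)$. Its oldest node lies in layer $i(t-1)$.

Denote the value of this state by $q_t[x]$, and put $f_t[x]=(1+q_t[x])/2$. Let $x^y$ be the tuple $x$ with its entry in the layer of $y$ replaced by $y$. Equation (1) becomes

$$
q_t[x]=\sigma_{x_{i(t)}}(t)\prod_{y\in V_{i(t-1)}\setminus\{x_{i(t-1)}\}}f_{t-1}[x^y].
$$

For $t\le L$, we choose $\sigma_v(t)$ independently of the copy number of $v$. Suppose that $f_{t-1}$ depends only on labels, as $f_0=1$ does. The product over *all* $y\in V_{i(t-1)}$ is then the $P$th power of an element of $1+zR$, and it equals one by (5). Hence

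$$
q_t[x]=\frac{\sigma_{x_{i(t)}}(t)}{f_{t-1}[x]}.
\tag{6}
$$

By induction, $f_t$ depends only on labels for $t\le L$, and (6) holds for $1\le t\le L+1$.

The group $\Gamma$ and the matrix $M$ act on $1+zR$ by fractional linear maps. In particular, $M\cdot f=(f+1)/(2f)$. Given $D_t=\operatorname{diag}(\alpha,\alpha^{-1})\in\Gamma$, choose $\sigma_{x_{i(t)}}(t)=\alpha^{-2}$. Then (6) gives $f_t=MD_t\cdot f_{t-1}$. The matrix $D_t$ may depend arbitrarily on the label $a_{i(t)}$. Consequently,

$$
f_L=MD_L\cdots MD_1\cdot1=M^L\,C_{L-1}(D_L)\cdots C_0(D_1)\cdot1.
\tag{7}
$$

Divide the times $1,\dots,L$ into consecutive intervals of length $3k$, one for each instruction. The interval of an instruction that reads $a_i$ contains exactly three times with $i(t)=i$, spaced $k$ apart. For each label $a_i$, use Lemma 7 at these times to realize the value of the instruction. Set $D_t=I$ at the other times.

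The product following $M^L$ in (7) is now the value of the word. It maps $1$ to $1+2z^w\Phi(a)$ modulo $z^{w+1}$. The map $M$ fixes $1$ and has derivative $-1/2$ there. Writing $A_k(a)=1/f_L$, we obtain

$$
A_k(a)\equiv1+\kappa z^w\Phi(a)\pmod{z^{w+1}},\qquad \kappa=(-1/2)^{L-1}\ne0.
\tag{8}
$$

### B.4 Summing over Assignments

For $t>L$, set $\sigma_v(t)=1+z$ if $v$ has copy number zero, and $\sigma_v(t)=1$ otherwise. This prevents the final sum from cancelling modulo $P$.

Consider the state $\langle u,x_1,\dots,x_j\rangle$ at time $T-j$, where $1\le j\le k$ and $x_i\in V_i$ has label $a_i$. We claim that its value has the form $\sigma_{x_j}(T-j)A_j(a_1,\dots,a_j)$.

For $j=k$, this is (6) at time $L+1$. In the preceding states, no node of the next layer is excluded. Multiplying over its labels and copies, and using (5), proves the claim with

$$
A_{j-1}
=\prod_{a_j\in\Omega}\left(\frac{1+A_j}{2}\right)^{P-1}\frac{1+(1+z)A_j}{2}
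=\prod_{a_j\in\Omega}\left(1+\frac{zA_j}{1+A_j}\right).
\tag{9}
$$

The target has no clock edges, so $A_0$ is the image of $Z$ in $R$.

Define $B_k=1$ and $B_{j-1}=\big(1+zB_j/(1+B_j)\big)^{|\Omega|}$. These elements can be computed by repeated squaring. For $A,B\in1+zR$,

$$
\frac{A}{1+A}-\frac{B}{1+B}=\frac{A-B}{(1+A)(1+B)},
$$

and the last denominator is congruent to $4$ modulo $z$. Every factor in the last product of (9) is congruent to one modulo $z$. Downward induction from (8) therefore gives

$$
A_j\equiv B_j+\kappa\,4^{-(k-j)}z^{w+k-j}\sum_{a_{j+1},\dots,a_k}\Phi(a)
\pmod{z^{w+k-j+1}}.
$$

At $j=0$ this reads

$$
Z=B_0+\kappa\,4^{-k}\,\#\Phi\cdot z^d\qquad\text{in }R.
\tag{10}
$$

The coefficient of $z^d$ in $Z$ thus determines $\#\Phi$ modulo $P$.

### B.5 Recovering the Coefficient from a Real Instance

We return to polynomials over $\mathbb Z[1/2]$ and substitute $z=2^T\zeta$. For states ending at a layer node or at $u$, induction on $t\le T$ gives

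$$
q_t\in1+2^{T-t}\zeta\,\mathbb Z[\zeta].
$$

Indeed, the clock factors lie in $1+2^T\zeta\mathbb Z[\zeta]$, and the map $q\mapsto(1+q)/2$ loses one factor of two. Hence $Z(2^T\zeta)=1+\sum_{j\ge1}c_j\zeta^j$ with integer coefficients $c_j$.

To bound these coefficients, let $z$ be complex with $|z|\le1/(4Pn^{T+1})$. Then $|\pi_{v,t}(z)|\le2P|z|$. Let $\eta_t$ be the maximum of $\ln(1+|q_t-1|)$ over the same states. The inequality

$$
1+\Big|\prod_i y_i-1\Big|\le\prod_i\big(1+|y_i-1|\big)
$$

gives $\eta_t\le2Pn|z|+n\eta_{t-1}$, with $\eta_0=0$. Thus $\eta_T\le2Pn^{T+1}|z|\le1/2$, and so $|Z(z)-1|<1$. Cauchy's estimate yields

$$
|c_j|\le W^j,\qquad W=4Pn^{T+1}2^T.
$$

Let $\zeta_0$ be the largest power of $1/2$ that does not exceed $W^{-(d+1)}/8$. At $z=2^T\zeta_0$, every $\pi_{v,t}$ is a dyadic number in $[0,1]$, so we obtain a valid IC instance. One call to $\mathrm{EVAL}_h$ gives $Z(2^T\zeta_0)$ to within $\zeta_0^d/8$. Both the input and the output require only $b=O(d^2T\log n)$ bits.

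Suppose that $c_1,\dots,c_{j-1}$ are known, where $j\le d$. Subtract their terms and the constant term from the estimate, and divide by $\zeta_0^j$. The result differs from $c_j$ by at most

$$
\frac18+\frac{W^{j+1}\zeta_0}{1-W\zeta_0}\le\frac38.
$$

Rounding therefore recovers $c_1,\dots,c_d$ in turn. The coefficient required in (10) is $2^{-Td}c_d$.

### B.6 Completion of the Proofs

Repeat the construction for the first $\nu+1$ primes above $\max(d,4^k)$. Their product exceeds $2^\nu$, so the Chinese remainder theorem determines $\#\Phi$.

The quantities $P,d,T$ and $b$ are all $(s+\nu)^{O(1)}$, and $n=k|\Omega|P+T+1$. Computing the clock probabilities takes $|\Omega|(s+\nu)^{O(1)}$ time. Writing down the graphs takes $|\Omega|^2(s+\nu)^{O(1)}$ time. This proves Theorem 2.

For Corollary 3, we have $m\le n^2$ and $\tau\le n^3$. Each stated running time is therefore at most $n^{k-\varepsilon'}(Tb)^{O(1)}$ for some $0<\varepsilon'\le1$. Repeating each call and taking the median makes all calls succeed together with probability at least $2/3$. Since $k\ge3$, the total time is $2^{(1-\varepsilon'/k)\nu}(s+\nu)^{O(1)}$. This contradicts the hypothesis. ∎

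## Appendix C: Proof of Theorem 4

Identify $V$ with $\{1,\dots,n\}$, and put $K=\lceil2hT\log_2n/\varepsilon\rceil$. For each of the first $K$ primes, color the nodes by their residues modulo that prime. Each coloring uses at most $J=O(K\log K)$ colors. Two distinct nodes receive the same color in at most $\log_2n$ colorings, since their difference has at most that many prime factors.

For a coloring $\chi$, restrict the tree of Section 2.2 to the sequences with $\chi(x_i)\ne\chi(x_j)$ whenever $2\le|i-j|\le h+1$. Let $p^\chi_u$ be the probability in (3) for this subtree. Then $p^\chi_u\le\hat p^{(h)}_u(T)$.

The color condition implies admissibility. Hence all values $p^\chi_u$ can be computed by the analogue of (1) whose states record only the current node and the colors of its last $h$ predecessors. This takes $O(TmJ^h)$ operations.

Fix an outcome on the full tree in which an open path joins the root to a marked node, and choose one such path. It has at most $hT$ relevant pairs of positions, and each pair consists of distinct nodes. The path therefore survives in at least a fraction $1-\varepsilon/2$ of the colorings. Averaging over outcomes gives

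$$
(1-\varepsilon/2)\,\hat p^{(h)}_u(T)\le\frac1K\sum_\chi p^\chi_u\le\max_\chi p^\chi_u\le\hat p^{(h)}_u(T).
$$

Set $U_u=(1-\varepsilon/2)^{-1}\max_\chi p^\chi_u$. Since $(1-\varepsilon/2)^{-1}\le1+\varepsilon$, this has the required accuracy. The total number of operations is $O(KTmJ^h)$. ∎

## Appendix D: Proof of Theorem 5

### D.1 Membership

We use Bazzi's theorem [15]: for some $K=O(\log^2(S/\eta))$, every DNF formula with $S$ terms has the same acceptance probability, up to additive error $\eta$, under independent uniform bits and under any $K$-wise independent uniform bits.

Suppose that all probabilities are multiples of $2^{-b}$. Use $b$ fair bits to decide each edge and each mark in the tree of simple paths. The tree has at most $n^n$ nodes. The event that a given node is marked and joined to the root depends on at most $bn$ bits. The event in (3) is therefore a DNF formula with $S\le n^n2^{bn}$ terms. For $\eta=(1/2-\varepsilon)/2$, the required $K$ is polynomial in $n$ and $b$.

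Name each bit by an element of $\mathbb F_{2^\ell}$, where $\ell$ is polynomial in $n$ and $b$. Arthur sends a uniformly random polynomial of degree less than $K$ over this field. The first binary coordinates of its values are $K$-wise independent uniform bits.

Merlin replies with a simple path. Arthur accepts if, under these bits, the path is open and its endpoint is marked. This check takes polynomial time. Merlin's best acceptance probability is within $\eta$ of $\hat p^{(\infty)}_u$, which leaves a constant gap around $1/2$.

### D.2 Hardness

Put $\Lambda=\lceil\ln(2/\varepsilon)\rceil$ and $\theta=\varepsilon/(2\Lambda)$. By repetition and the Cook–Levin construction, every prAM problem reduces to the following one.

We are given a CNF formula $\varphi$ on $\nu$ variables with $c\ge1$ clauses. Each clause has at most three literals, on distinct variables. Call an assignment $r$ to the first $\rho$ variables *extendable* if it extends to a satisfying assignment. On yes-instances, every $r$ is extendable. On no-instances, at most $\theta2^\rho$ are. By adding unused variables, we may assume that $\rho\ge1$ and $2^\rho\ge\Lambda$.

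Put $\lambda=\lceil\ln(2c/\varepsilon)\rceil$, and let $B$ be the least integer such that

$$
9c^2\lambda\,2^\nu(3\lambda)^c\,2^{-B}\le\varepsilon/2.
\tag{11}
$$

Then $B$ is polynomial in the size of $\varphi$.

**Construction.** We describe the graph in the backward direction, so that a *step* from $x$ to $y$ is an edge $y\to x$. Steps have probability one unless stated otherwise.

1. Create a node for each occurrence of a literal in a clause. Create hubs $a_0=u,a_1,\dots,a_\nu$.
2. For each variable $i$ and each of its two values, create a *track* of steps from $a_{i-1}$ to $a_i$. It passes through one private node and then through all occurrences falsified by that value. The two steps into $a_\rho$ have probability $\Lambda2^{-\rho}$.
3. Create hubs $g_0=a_\nu,g_1,\dots,g_c$. The only seed is $g_c$.
4. Join $g_{j-1}$ to a new node $g'_j$ by $jB$ diamonds in series. A diamond consists of two internally disjoint routes of two steps each, so there are $2^{jB}$ routes in total.
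5. Add a step from $g'_j$ to each occurrence in clause $j$. From each such occurrence, add a step to $g_j$ of probability $\lambda2^{-jB}$.

The graph has polynomial size. The seed has at most three outgoing edges, so the true activation probability of $u$ is at most $3\lambda2^{-cB}\le\varepsilon$.

**Yes-instances.** Each $r$ determines a path to $a_\rho$ along the tracks. The last edges of these paths are distinct in the tree. At least one of the paths is therefore open with probability at least $1-e^{-\Lambda}$.

Choose the first open one, and continue along the tracks of a satisfying extension. Every clause now has an unvisited occurrence of a true literal.

Suppose that we have reached $g_{j-1}$, and fix such an occurrence in clause $j$. The $2^{jB}$ routes through it to $g_j$ end in distinct tree edges that have not yet been examined. At least one of these is open with probability at least $1-e^{-\lambda}$. We choose the first and continue. Thus

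$$
\hat p^{(\infty)}_u\ge1-e^{-\Lambda}-ce^{-\lambda}\ge1-\varepsilon.
$$

**No-instances.** For $j\ge1$, call a step into $g_j$ a *shortcut* if the path has not yet visited $g'_j$. Call a simple path from $u$ *regular* if it contains no shortcut. The *weight* of a path is the product of its step probabilities.

Before it reaches $a_\nu$, a regular path follows the tracks and so chooses an assignment. We call this stage zero. Afterward all hubs $a_i$ have been visited and cannot be entered again.

In stage $j\ge1$, the path goes from $g_{j-1}$ to $g'_j$ and enters an unvisited occurrence in clause $j$. It may continue along the track of that occurrence. It can leave the track only for $g_j$, because the earlier hubs have been visited and the later ones require a shortcut. A track contains at most one occurrence from clause $j$. To reach $g_j$, the path must therefore leave from the occurrence at which it entered.

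It follows that a regular path to the seed specifies a satisfying assignment. In particular, it uses the tree edge into $a_\rho$ that belongs to an extendable $r$. The probability that some such path is open is at most

$$
\theta2^\rho\cdot\Lambda2^{-\rho}=\varepsilon/2.
$$

It remains to bound the contribution of shortcuts. The regular paths ending at $g_j$ have total weight at most $2^\nu(3\lambda)^j$. In a positive stage, there are at most three entry occurrences and at most $3c$ occurrences at which the path can currently end. In stage zero, at most $3c\,2^\nu$ paths end at an occurrence. Hence, for every $j$, the regular paths that end at an occurrence in stage $j$ have total weight at most

$$
9c\,2^\nu(3\lambda)^c\,2^{jB}.
$$

Each such path has at most one shortcut extension. That step enters some $g_{j'}$ with $j'>j$, so it has probability at most $\lambda2^{-(j+1)B}$. Summing over $j=0,\dots,c-1$ and using (11), the probability that some open path from the root ends in its first shortcut is at most $\varepsilon/2$.

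Every open path to the seed is either regular or has such a prefix. Therefore $\hat p^{(\infty)}_u\le\varepsilon$. ∎

## Appendix E: Relation to Earlier Work

**Higher-order influence bounds.** The recursion (1), the ordering (2) and the triangle-selective algorithm are due to Požar and Krész [1]. Abbe, Kulkarni and Lee [5] had earlier bounded influence using $r$-nonbacktracking walks. Theorem 1 is a direct extension of the bookkeeping in [1], combined with the degree splitting familiar from cycle detection [16]. Its role here is to identify the exponent that Theorem 2 matches.

**High-order nonbacktracking matrices.** Lin, Chen and Zhang [6] study the linear operators associated with finite memory. They relate changes in the spectral radius to cycles of the corresponding length, and they reduce the second-order spectral problem to dimension $O(m)$. Corollary 3 concerns the nonlinear update, and its proof uses that nonlinearity.

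**Formulas and matrix products.** Splitting variables into blocks and listing their assignments follows Williams [17]. Abboud et al. [8] based fine-grained lower bounds on formulas and branching programs. Lemma 6 is a version of the commutator constructions of Barrington [18] and Ben-Or and Cleve [19]. It is especially close to the work of Bringmann, Ikenmeyer and Zuiddam [20], who approximate arithmetic formulas by $2\times2$ matrix products and by continuants.

Cancellation of symmetric copies modulo a prime is common in modular counting [21], and reading coefficients from a single evaluation goes back at least to Valiant [22]. The new step in Theorem 2 is identity (6), which makes the cavity exclusion run a separate matrix product for every assignment. Its use at the target in (9) then sums the results.

**Color coding.** Theorem 4 adapts the method of Alon, Yuster and Zwick [23]. Gupta, Sa'ar and Zehavi [7] applied that method to reachability by walks with finite memory. Theorem 4 additionally preserves the value of the probability up to a factor $1+\varepsilon$.

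**Self-avoiding paths and Arthur–Merlin problems.** Chains of diamonds were used by Jerrum, Valiant and Vazirani [24] to prove that sampling directed cycles is hard. Tracks of literal occurrences are standard in disjoint-path reductions [25]. The membership proof follows the idea of Nisan and Wigderson [26] that a pseudorandom generator can replace a random oracle in a nondeterministic computation. Drucker [11] gives a different prAM-complete approximation problem and discusses earlier examples.

## References

1. M. Požar, M. Krész. Fast and scalable influence estimation in the Independent Cascade model: a unified framework. arXiv:2610.32502 (2026).
2. D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD (2003).
3. W. Chen, C. Wang, Y. Wang. Scalable influence maximization for prevalent viral marketing in large-scale social networks. KDD (2010).
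4. A. Lokhov, D. Saad. Scalable influence estimation without sampling. arXiv:1912.12749 (2019).
5. E. Abbe, S. Kulkarni, E. J. Lee. Generalized nonbacktracking bounds on the influence. J. Mach. Learn. Res. 21(31) (2020).
6. Y. Lin, W. Chen, Z. Zhang. Assessing percolation threshold based on high-order non-backtracking matrices. WWW (2017); arXiv:1610.08217.
7. S. Gupta, G. Sa'ar, M. Zehavi. The parameterized complexity of motion planning for snake-like robots. arXiv:1903.02445 (2019).
8. A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends. STOC (2016).
9. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699 (2026).
10. M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668 (2026).
11. A. Drucker. A PCP characterization of AM. arXiv:1002.3664 (2010).
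12. M. Fürer, O. Goldreich, Y. Mansour, M. Sipser, S. Zachos. On completeness and soundness in interactive proof systems. Advances in Computing Research 5 (1989).
13. W. Feng, Y. Fu, H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523 (2026).
14. P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. Fourth Hawaii Symposium on System Sciences (1971).
15. L. Bazzi. Polylogarithmic independence can fool DNF formulas. SIAM J. Comput. 38 (2009).
16. N. Alon, R. Yuster, U. Zwick. Finding and counting given length cycles. Algorithmica 17 (1997).
17. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci. 348 (2005).
18. D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. J. Comput. Syst. Sci. 38 (1989).
19. M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. SIAM J. Comput. 21 (1992).
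20. K. Bringmann, C. Ikenmeyer, J. Zuiddam. On algebraic branching programs of small width. J. ACM 65 (2018).
21. J. Faben, M. Jerrum. The complexity of parity graph homomorphism: an initial investigation. Theory Comput. 11 (2015).
22. L. Valiant. The complexity of enumeration and reliability problems. SIAM J. Comput. 8 (1979).
23. N. Alon, R. Yuster, U. Zwick. Color-coding. J. ACM 42 (1995).
24. M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theor. Comput. Sci. 43 (1986).
25. S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. Theor. Comput. Sci. 10 (1980).
26. N. Nisan, A. Wigderson. Hardness vs randomness. J. Comput. Syst. Sci. 49 (1994).
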